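# LINEAR EXTENSION OF TOTAL D.C.H. FUNCTIONS FROM CONVEX CONES

Claude

*Autonomous unpublished manuscript*

At a boundary point of a convex domain, the directional derivative of a quasidifferentiable (q.d.) function is defined only on a convex cone $K\subset\mathbb R^n$. Truong Xuan Duc Ha [8] requires it to be *total d.c.h.*, that is, the restriction to $K$ of a difference of sublinear functions on $\mathbb R^n$. Theorem 3.2 of [8] makes these functions a Banach space by identifying them with a quotient of the corresponding space on $\mathbb R^n$.

Each such function extends to $\mathbb R^n$ with an arbitrarily small increase of norm. We ask what it costs to make the extension depend linearly on the function, in other words to split the quotient. Let $\lambda(K)$ be the infimum of the norms of linear extension operators. We prove that for $n\ge2$

$$\frac{\sqrt{n-1}}{72}\ \le\ \sup_K\lambda(K)\ \le\ C\sqrt n\,\log n ,$$

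where $K$ runs over the nonempty convex cones of $\mathbb R^n$ and $C$ is an absolute constant. Thus the quotient splits with a bound independent of the shape of the cone, but no bound is independent of the dimension. The exponent $1/2$ is exact. We do not determine whether the logarithm is needed.

Section 1 contains the definitions and two lemmas for passing between homogeneous and nonhomogeneous functions.

Section 2 introduces a smoothing operator and a family of Gaussian barycentres, from which the extension operator is built.

The two bounds are proved in Section 3. The lower bound comes from the cone over a box with rapidly decreasing sides.

Section 4 draws consequences for d.c. and q.d. functions on compact convex sets.

## 1. TOTAL D.C.H. FUNCTIONS AND EXTENSION OPERATORS

We write $|\cdot|$ for the Euclidean norm and $C$ for absolute constants, which may change from line to line. Sublinear functions are finite and defined on the whole space. For such a function, $\|p\|=\max_{|u|=1}|p(u)|$ is its Lipschitz constant, and $p$ is a supremum of linear functions of norm at most $\|p\|$.

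DEFINITION 1.1 [8]. *For a nonempty convex cone $K\subset\mathbb R^n$, the space $\widetilde{DCH}(K)$ consists of the functions $f$ on $K$ with finite norm*

$$\|f\|_K=\inf\{\|p_1\|+\|p_2\| : p_1,p_2\text{ sublinear},\ f=p_1-p_2\text{ on }K\}.$$

For $K=\mathbb R^n$ we write $DCH(\mathbb R^n)$ and $\|f\|$. The norm $\|\cdot\|_K$ is the quotient norm (3.11) of [8], taken modulo the subspace $DCH_K(\mathbb R^n)$ of functions vanishing on $K$.

DEFINITION 1.2. *An extension operator for $K$ is a linear map $E:\widetilde{DCH}(K)\to DCH(\mathbb R^n)$ such that $Ef=f$ on $K$. The infimum of the norms of these operators is denoted by $\lambda(K)$.*

By continuity, passing to the closure of $K$ changes neither the space nor $\lambda(K)$, so we take $K$ closed. Let $P$ be the metric projection onto $K$ and $d(x)=|x-Px|$. The function $d$ is sublinear and $\|d\|\le1$.

For a wide cone an extension operator is easy to find. If $K$ contains the ball of radius $\rho$ about a unit vector $e$, then $x+d(x)e/\rho\in K$ for every $x$. For sublinear $p$ with $\|p\|\le1$, the function $p(x+d(x)e/\rho)+d(x)/\rho$ is sublinear. Hence $\lambda(K)\le1+3/\rho$. This estimate degenerates for thin cones, even in a fixed dimension.

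We also need a nonhomogeneous version of the problem. For a function $f$ on a convex set $\Omega\subset\mathbb R^m$ put

$$[f]_\Omega=\inf\{\operatorname{Lip}g_1+\operatorname{Lip}g_2 : g_1,g_2\text{ convex on }\mathbb R^m,\ f=g_1-g_2\text{ on }\Omega\}.$$

It suffices to give $g_1,g_2$ on $\Omega$, since a convex $L$-Lipschitz function $g$ on $\Omega$ has the convex $L$-Lipschitz extension $\inf_{y\in\Omega}(g(y)+L|\cdot-y|)$.

DEFINITION 1.3. *For a nonempty compact convex set $\Omega\subset\mathbb R^m$, let $\lambda(\Omega)$ be the infimum of the numbers $\lambda$ for which there is a linear map $E$, defined on $\{f:[f]_\Omega<\infty\}$, with $Ef=f$ on $\Omega$ and $[Ef]_{\mathbb R^m}\le\lambda[f]_\Omega$.*

LEMMA 1.1. *Let $\Omega$ be a compact convex subset of the unit ball of $\mathbb R^m$ containing $0$, and let $K=\{(ty,t):y\in\Omega,\ t\ge0\}$. Then $\lambda(\Omega)\le3\lambda(K)$.*

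*Proof.* Put $\hat f(ty,t)=t(f(y)-f(0))$. Let $g$ be convex and $L$-Lipschitz on $\mathbb R^m$. The affine minorants $\langle v,\cdot\rangle+\beta$ that touch $g-g(0)$ at points of $\Omega$ satisfy $|v|\le L$ and $|\beta|\le2L$. The supremum of the functions $\langle v,y\rangle+\beta t$ is therefore a sublinear extension of $\hat g$ of norm at most $3L$. Hence $\|\hat f\|_K\le3[f]_\Omega$. Given an extension operator $E$ for $K$, use $f\mapsto f(0)+(E\hat f)(\cdot,1)$. ∎

The next lemma reduces the construction of an extension to a neighbourhood of $K$ of fixed width.

LEMMA 1.2. *Let $r,A>0$ and let $G$ be a differentiable convex function on $D=\{d<3r\}$. Suppose that $|G-p|\le Ar$ on $D$, where $p$ is sublinear and $\|p\|\le A$. Define*

$$G^\sharp(x)=\frac{d(x)}r\,G\Big(\frac{rx}{d(x)}\Big)\quad(x\notin K),\qquad G^\sharp(x)=p(x)\quad(x\in K).$$

*Then $G^\sharp\in DCH(\mathbb R^n)$ and $\|G^\sharp\|\le10A$.*

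*Proof.* Let $\langle v,\cdot\rangle+\beta$ be the tangent to $G$ at a point $\xi$ with $d(\xi)\le r$. For unit vectors $e$ we have $r\langle v,e\rangle\le G(\xi+re)-G(\xi)\le3Ar$, so $|v|\le3A$. Convexity also gives

$$-3Ar\le2G(\xi)-G(2\xi)\le\beta\le G(0)\le Ar .$$

Let $\Gamma(x,t)$ be the supremum of $\langle v,x\rangle+\beta t$ over these tangents. It is continuous, and it equals $tG(x/t)$ when $t>0$ and $d(x)\le rt$. Letting $t\downarrow0$ shows that $\Gamma(x,0)=p(x)$ on $K$. Thus $G^\sharp(x)=\Gamma(x,d(x)/r)$ everywhere, and

$$G^\sharp+3Ad=\sup_{v,\beta}\big(\langle v,\cdot\rangle+(\beta/r+3A)d\big)$$

is sublinear with norm at most $7A$. ∎

*Remark 1.1.* Veselý and Zajíček [9] obtain extension theorems for d.c. functions from composition theorems, a method that goes back to Hartman [3]. The estimate for wide cones above is of this kind. We know of no published bound for $\lambda(K)$ that is uniform in $K$, and of no published lower bound that grows with $n$.

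*Remark 1.2.* For the Lipschitz norm alone, composition with the metric projection is a linear extension operator of norm one. It cannot be used here, because the projection onto a convex set need not be directionally differentiable (see Shapiro [7]).

## 2. SMOOTHING AND GAUSSIAN BARYCENTRES

Fix $n\ge2$ and a closed convex cone $K\subset\mathbb R^n$, and put

$$\varepsilon=n^{-2},\qquad r=\sqrt{n\log n},\qquad D=\{d<3r\}.$$

Note that $1\le r\le n$.

Let $\kappa$ be the probability density proportional to $\exp(-\sqrt{1+|y|^2/\varepsilon^2})$. It is even, its derivatives decay exponentially, and $|\nabla\kappa|\le\kappa/\varepsilon$. Comparison with $e^{-|y|/\varepsilon}$ gives $\int|y|^2\kappa\le Cn^2\varepsilon^2$. The map $\Pi=\kappa*P$ is $1$-Lipschitz and takes its values in $K$. Therefore

$$Sf=\kappa*(f\circ\Pi)$$

defines a linear map from $\widetilde{DCH}(K)$ to $C^\infty(\mathbb R^n)$. We also put $q_0=\kappa*d^2/(2\varepsilon)$ and $q=\kappa*q_0$.

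LEMMA 2.1. *Let $p$ be sublinear with $\|p\|\le1$, and put $h=S(p|_K)$ and $H=h+2q$. Then:*

1) *$q$ and $h+q$ are convex, $|\nabla h|\le1$ and $\|\nabla^2h\|\le n^2$.*

2) *For every $v\in\mathbb R^n$ we have $|\partial_v^2\nabla h|\le n^2\partial_v^2H$ and $|\partial_v\nabla h|^2\le4n^2\partial_v^2H$.*

3) *On $\{d\le3\varepsilon\}$ we have $0\le q\le C_0$ and $|h-p|\le C_0$, where $C_0$ is absolute.*

*Proof.* Let $F=\kappa*\varphi$, where $\varphi$ is convex and has polynomial growth. For $|a|\le1$ the kernel $\kappa-\varepsilon\partial_a\kappa$ is nonnegative, so $F-\varepsilon\partial_aF$ is convex. In particular,

$$|\partial_v^2\nabla F|\le\varepsilon^{-1}\partial_v^2F. \tag{2.1}$$

Since $\nabla(d^2/2)=\mathrm{id}-P$, we have $\Pi=\mathrm{id}-\varepsilon\nabla q_0$. Hence $q_0+\langle a,\Pi\rangle$ is convex for $|a|\le1$. Taking a supremum shows that $q_0+p\circ\Pi$ is convex. Thus both $q$ and $h+q$ are convex and satisfy (2.1), which gives the first inequality of 2).

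The function $p\circ\Pi$ is $1$-Lipschitz, so $|\nabla h|\le1$ and $\|\nabla^2h\|\le\int|\nabla\kappa|\le n^2$. The map $\mathrm{id}-P$ is also $1$-Lipschitz. It follows that $0\le\nabla^2q\le n^2I$ and $0\le\nabla^2(h+q)\le2n^2I$. Therefore

$$|\partial_v\nabla h|^2\le2|\partial_v\nabla(h+q)|^2+2|\partial_v\nabla q|^2\le4n^2\partial_v^2H .$$

Finally, let $Y$ be a random vector with density $\kappa*\kappa$. If $d(y)\le3\varepsilon$, then

$$q(y)\le\frac{\mathbb E(3\varepsilon+|Y|)^2}{2\varepsilon}\le Cn^2\varepsilon=C,\qquad |h(y)-p(y)|\le3\varepsilon+\mathbb E|Y|\le C .\qquad∎$$

We shall use two classical facts [6]. The Prékopa–Leindler inequality states that $(\int F_0)^2\ge\int F_+\int F_-$ whenever nonnegative integrable functions on $\mathbb R^n$ satisfy $F_0(\frac{g+g'}2)^2\ge F_+(g)F_-(g')$ for all $g,g'$. Prékopa's theorem states that integrating a log-concave function over some of its variables gives a log-concave function of the others.

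Let $\chi$ be the convolution of the indicator of $\{d\le2\varepsilon\}$ with a smooth log-concave probability density supported in $\{|y|\le\varepsilon\}$. Then $\chi$ is smooth and log-concave, and $0\le\chi\le1$. It equals $1$ on $\{d\le\varepsilon\}$ and vanishes outside $\{d\le3\varepsilon\}$.

Let $\gamma$ be the standard Gaussian measure and $B=\{|g|\le4r\}$. For $x\in D$ define

$$\Psi(x)=-\log\int_B\chi(x+g)\,d\gamma(g),\qquad d\mu_x(g)=e^{\Psi(x)}1_B(g)\chi(x+g)\,d\gamma(g),$$

$$z(x)=\int g\,d\mu_x(g),\qquad R(x)=x+z(x).$$

The ball of radius $\varepsilon$ about $Px-x$ lies in $B$, and $\chi(x+\cdot)=1$ on it. Its Gaussian measure is at least $(2\pi)^{-n/2}e^{-8r^2}(2\varepsilon/\sqrt n)^n$. Consequently, on $D$,

$$0\le\Psi\le Cr^2,\qquad |z|\le4r,\qquad d(R)\le3\varepsilon. \tag{2.2}$$

The maps $\Psi$ and $R$ are smooth, and $\Psi$ is convex by Prékopa's theorem.

LEMMA 2.2. *Fix $x\in D$ and $u\in\mathbb R^n$. Let dots denote derivatives at $x$ in the direction $u$, and put $\delta=\ddot\Psi$. For a smooth function $\varphi$ write $M_\varphi(x)=\int\varphi\,d\mu_x$. Then:*

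1) *$\dot M_\varphi^{\,2}\le\delta\int|\nabla\varphi|^2d\mu_x$. In particular, $|\dot z|^2\le\delta$.*

2) *If $\varphi$ is positive and log-concave and $|\nabla\varphi|^2\le2\varphi$, then $\ddot M_\varphi\le(M_\varphi(x)+2)\delta$.*

3) *Let $b\in\mathbb R^n$ and $L\ge0$. If $\langle b,y-R(x)\rangle\le L$ whenever $|y-x|\le4r$ and $d(y)\le3\varepsilon$, then $\langle b,\ddot R\rangle\ge-L\delta$. In particular, $|\ddot R|=|\ddot z|\le8r\delta$.*

4) *$\int e^{\langle v,g-z(x)\rangle}d\mu_x(g)\le e^{|v|^2/2}$ for every $v\in\mathbb R^n$.*

*Proof.* 1) Let $N=\max_B\|\nabla^2\varphi\|$ and fix $\alpha\in\mathbb R$. For small $s$ put $\tau=\alpha s$ and

$$\varphi_+=\tau\varphi,\qquad\varphi_-=-\tau\varphi-\frac{\tau^2|\nabla\varphi|^2}{1-2|\tau|N}.$$

Taylor's formula at $g'$ and the arithmetic–geometric mean inequality give $\varphi_+(g)+\varphi_-(g')\le|g-g'|^2/4$ for $g,g'\in B$. Since $\chi$ is log-concave, the parallelogram identity shows that the Prékopa–Leindler inequality applies to

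$$F_0=1_B\,\chi(x+\cdot)\,e^{-|\cdot|^2/2},\qquad F_\pm=1_B\,\chi(x\pm su+\cdot)\,e^{\varphi_\pm-|\cdot|^2/2}.$$

Taking logarithms and using Jensen's inequality, we obtain

$$\Psi(x+su)+\Psi(x-su)-2\Psi(x)\ge M_{\varphi_+}(x+su)+M_{\varphi_-}(x-su).$$

Divide by $s^2$ and let $s\to0$. This gives $\delta\ge2\alpha\dot M_\varphi-\alpha^2\int|\nabla\varphi|^2d\mu_x$ for every $\alpha$, and 1) follows.

2) By Prékopa's theorem, $\log M_\varphi-\Psi$ is concave. Hence $\ddot M_\varphi\le M_\varphi\delta+\dot M_\varphi^{\,2}/M_\varphi$. By 1), the last term is at most $2\delta$.

3) For $L'>L$ consider the affine function $\ell(s,g)=L'-\langle b,g-z(x)-s\dot z\rangle$. By compactness, for small $|s|$ it is positive at all $g\in B$ with $d(x+su+g)\le3\varepsilon$. Apply Prékopa's theorem to $\max(\ell,0)\,1_B(g)\chi(x+su+g)e^{-|g|^2/2}$. It shows that

$$s\mapsto\log\big(L'-\langle b,z(x+su)-z(x)-s\dot z\rangle\big)-\Psi(x+su)$$

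is concave near $0$. Its second derivative at $0$ is $-\langle b,\ddot R\rangle/L'-\delta$. Now let $L'\downarrow L$. For a unit vector $b$ one may take $L=8r$.

4) The function $v\mapsto\log\int e^{\langle v,g\rangle}d\mu_x-|v|^2/2$ is concave by Prékopa's theorem. At $v=0$ it has value $0$ and gradient $z(x)$. ∎

*Remark 2.1.* The proof of 1) follows the method by which Maurey [5] and Bobkov and Ledoux [1] derive functional inequalities from the Prékopa–Leindler inequality. Assertion 4) is standard. Estimating the motion of a selected point by a volume or width potential is familiar from the chasing of nested convex bodies; see [2].

## 3. NORMS OF LINEAR EXTENSION OPERATORS

**I.** We first prove the lower bound. Let

$$\Omega=\prod_{i=1}^m[-w_i,w_i],\qquad0<w_i\le1/m .$$

Suppose that $E$ is an operator as in Definition 1.3, with constant $\lambda\le\sqrt m$. By averaging over the sign changes of the coordinates, we may assume that $E$ commutes with them.

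Write $|f|_k$ for the $C^k$ norm of $f$ on the ball of radius $4$, and $\mathbf 1=(1,\dots,1)$. Adding a multiple of $|y|^2$ shows that $[f]_{3\Omega}$ is bounded by a constant, depending only on $m$, times the $C^2$ norm of $f$ on the ball of radius $3$.

For $f\in C^\infty(\mathbb R^m)$ and $y\in\Omega$ set

$$T_yf(x)=\big(Ef(\cdot-y)\big)(y+x).$$

This is continuous in $y$, and

$$T_yf(0)=f(0),\qquad[T_yf]_{\mathbb R^m}\le\lambda[f]_{3\Omega}. \tag{3.1}$$

Let $Tf$ be the mean of $T_yf$ over $y\in\frac12\Omega$. Then $T$ is linear and commutes with sign changes. Moreover, $Tf(0)=f(0)$ and $Tf$ is $\lambda[f]_{3\Omega}$-Lipschitz.

LEMMA 3.1. *There is a constant $c$, depending only on $m$ and $w_i$, such that the following hold for smooth $f$ and $0<s,\eta\le w_i/2$.*

1) *If $f$ is odd in the $i$-th variable, then $|Tf(s\mathbf 1)-s\,\partial_if(0)|\le cs^2|f|_3$.*

2) *If $k$ is a smooth probability density supported in $[-\eta,\eta]$ and $\bar f=\int f(\cdot+\xi e_i)k(\xi)\,d\xi$, then*

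$$|Tf(s\mathbf 1)|\le c\big(\eta[f]_{3\Omega}+|\bar f|_2\big).$$

*Proof.* Put $f^\xi=f(\cdot+\xi e_i)$, where $|\xi|\le w_i/2$. For $y\in\frac12\Omega$ we have $T_yf(x+\xi e_i)=T_{y+\xi e_i}f^\xi(x)$. The boxes $\frac12\Omega$ and $\xi e_i+\frac12\Omega$ lie in $\Omega$ and share the fraction $1-|\xi|/w_i$ of their volume. For every $y\in\Omega$ we have $|T_yf^\xi(x)-f^\xi(0)|\le\lambda[f]_{3\Omega}|x|$. Hence

$$|Tf(x+\xi e_i)-Tf^\xi(x)|\le2\lambda[f]_{3\Omega}\,|x|\,|\xi|/w_i. \tag{3.2}$$

For 1), take $x=s\mathbf 1-se_i$ and $\xi=s$. Oddness gives $Tf(x)=0$. By (3.2), $Tf(s\mathbf 1)$ differs from $T(f^s-f)(x)$ by at most $cs^2|f|_3$. Since $[f^s-f]_{3\Omega}\le cs|f|_3$, the latter number differs from $f(se_i)-f(0)$ by at most $cs^2|f|_3$. Taylor's formula gives the assertion.

For 2), the Lipschitz bound and (3.2) give $|Tf(s\mathbf 1)-Tf^\xi(s\mathbf 1)|\le c\eta[f]_{3\Omega}$ for $|\xi|\le\eta$. The functional $f\mapsto Tf(s\mathbf 1)$ is bounded by $c|f|_2$, so it commutes with integration against $k$. The assertion follows. ∎

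THEOREM 3.1. *For every $m\ge1$ there is a box $\Omega\subset\mathbb R^m$ with $\lambda(\Omega)\ge\sqrt m/24$. For every $n\ge2$ there is a polyhedral cone $K\subset\mathbb R^n$ with $2(n-1)$ facets and $\lambda(K)\ge\sqrt{n-1}/72$.*

*Proof.* We shall construct $m$ functions whose sum has bounded seminorm on the box, while the averaged extension of each changes slope in its own range of scales.

Fix an even smooth function $\zeta:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\zeta(0)=1$. Fix also a smooth convex function $\tau$ with $\tau(s)=0$ for $s\le1$ and $\tau(s)=s-2$ for $s\ge3$. Then

$$0\le\tau'\le1,\qquad0\le\tau(s)\le|s|,\qquad|\tau(s)-\tau(-s)-s|\le2 .$$

For $i=1,\dots,m$ we choose positive numbers $w_i,s_i,v_i,t_i$, in this order, and put

$$\zeta_i(y)=\prod_{j<i}\zeta(y_j/v_j),\qquad f_i^\pm(y)=\zeta_i(y)\,v_i\tau(\pm y_i/v_i),\qquad f_i=f_i^+-f_i^- .$$

By Lemma 3.1, each choice below can be made independently of the later widths and of the operator $E$.

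*Choice of $w_i$.* The function $\zeta_i$ is already known. Let $B_i$ bound $|\nabla\zeta_i|$ and $\|\nabla^2\zeta_i\|$. Whatever $v_i$ is, on $3\Omega$ we have

$$\partial_u^2f_i^\pm\ge-3w_iB_i|u|^2-2B_i|u||u_i| .$$

Put $c_i(y)=(|y|^2+y_i^2/w_i)/(12m)$, so that $\partial_u^2c_i=(|u|^2+u_i^2/w_i)/(6m)$. For small $w_i$, both functions $f_i^\pm+c_i$ are therefore convex on $3\Omega$. Choose such a $w_i\le1/m$, with $3w_iB_i\le1/m$ and, if $i>1$, with $w_i\le t_{i-1}$.

On $3\Omega$ we have $|\nabla c_i|\le1/m$, and $\nabla f_i^\pm$ lies within $1/m$ of

$$\pm\zeta_i(y)\,\tau'(\pm y_i/v_i)\,e_i. \tag{3.3}$$

In particular, $[f_i]_{3\Omega}\le6$.

*Choice of $s_i$.* The function $l_i(y)=y_i\zeta_i(y)$ is odd in $y_i$, and $\partial_il_i(0)=1$. By Lemma 3.1(1), choose $s_i\le w_i/2$ so that $Tl_i(s_i\mathbf 1)\ge\frac78s_i$.

*Choice of $v_i$.* The seminorm $[f_i-l_i]_{3\Omega}$ is bounded independently of $v_i$. Also, $f_i-l_i$ is the product of $\zeta_i$ and a function of $y_i$ bounded by $2v_i$. For fixed $k$, its average in Lemma 3.1(2) thus tends to zero in $C^2$ as $v_i\to0$, because derivatives in $y_i$ can be placed on $k$. Choose first $\eta$ and $k$, and then $v_i$, so that $|T(f_i-l_i)(s_i\mathbf 1)|\le s_i/8$.

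*Choice of $t_i$.* Since $\partial_if_i(0)=0$, Lemma 3.1(1) gives $t_i<s_i$ with $|Tf_i(t_i\mathbf 1)|\le t_i/4$.

We have now fixed $\Omega$ and numbers $s_1>t_1>s_2>\dots>t_m$ such that

$$\frac{Tf_i(s_i\mathbf 1)}{s_i}-\frac{Tf_i(t_i\mathbf 1)}{t_i}\ge\frac12\qquad(1\le i\le m) \tag{3.4}$$

for every operator $E$ of the kind considered.

Put $f=\sum f_i$. The vector (3.3) can be nonzero only if $|y_i|>v_i$ and $|y_j|<v_j$ for all $j<i$. At any point this happens for at most one $i$. The two convex functions $\sum_i(f_i^\pm+c_i)$ are therefore $3$-Lipschitz on $3\Omega$. Hence $[f]_{3\Omega}\le6$. Also $f(0)=0$.

Let $\sigma\in\{-1,1\}^m$. If $g$ is convex and $L$-Lipschitz, then $(g(s\sigma)-g(0))/s$ is nondecreasing in $s>0$ and has absolute value at most $L\sqrt m$. Applying this to the decompositions of $T_yf$ given by (3.1), and averaging in $y$, we obtain

$$\sum_{i=1}^m\sigma_i\Big(\frac{Tf(s_i\sigma)}{s_i}-\frac{Tf(t_i\sigma)}{t_i}\Big)\le12\lambda\sqrt m. \tag{3.5}$$

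Each $f_j$ is odd in $y_j$ and even in the other variables, so $Tf(s\sigma)=\sum_j\sigma_jTf_j(s\mathbf 1)$. Average (3.5) over $\sigma$ and use (3.4). This gives $m/2\le12\lambda\sqrt m$.

Thus every operator with constant $\lambda\le\sqrt m$ has $\lambda\ge\sqrt m/24$, which proves the first assertion. The second follows from Lemma 1.1 with $m=n-1$. ∎

*Remark 3.1.* Averaging over translations is a classical device in extension and projection problems; see Lindenstrauss [4]. The proof for the box uses the operator $E$ only on smooth functions.

**II.** We next show that no cone is much worse than this one.

THEOREM 3.2. *For every $n\ge2$ and every nonempty convex cone $K\subset\mathbb R^n$,*

$$\lambda(K)\le C\sqrt n\,\log n .$$

*For closed $K$, with $S$, $R$ and $r$ as in Section 2, this bound holds for the operator defined by $Ef=f$ on $K$ and*

$$Ef(x)=\frac{d(x)}r\,(Sf)\Big(R\Big(\frac{rx}{d(x)}\Big)\Big)\qquad(x\notin K).$$

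*Proof.* The operator is linear, so it suffices to estimate $\|E(p|_K)\|$ for sublinear $p$ with $\|p\|\le1$. Let $h$ and $H$ be as in Lemma 2.1. We shall write $h\circ R$ as a difference of two convex functions on $D$ and apply Lemma 1.2.

The bound $|\ddot R|\le8r\delta$ is too large for this purpose. However, only the component of $\ddot R$ along $\nabla h(R)$ enters the second derivative of $h\circ R$. Lemma 2.2(4) will let us replace $r$ by $\sqrt{\log n}$ for that component, at the price of a bounded correction.

*The correction.* Let $\omega(s)=\mathbb E\max(s-X,0)$, where $X$ is a standard normal variable. This function is smooth and positive, and it is log-concave by Prékopa's theorem. It satisfies

$$\omega(s)-\omega(-s)=s,\qquad0\le\omega',\omega''\le1,\qquad\omega'(s),\omega''(s)\le e^{-s^2/2}\ \text{ for }s\le0 .$$

From $\omega\ge0$ and $\omega''\le1$ we also get $(\omega')^2\le2\omega$.

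For $\theta=(a,\beta)\in\mathbb R^n\times\mathbb R$ put

$$W(x,\theta)=\int\omega(\langle a,g\rangle-\beta)\,d\mu_x(g).$$

With a number $t\ge1$ to be chosen, define

$$a(x)=\nabla h(R(x)),\qquad\beta(x)=\langle a(x),z(x)\rangle+t,\qquad V(x)=W(x,\theta(x)),$$

where $\theta(x)=(a(x),\beta(x))$. We have $|a(x)|\le1$, so by Lemma 2.2(4) the variance of $\langle a(x),g\rangle$ under $\mu_x$ is at most $1$. Hence $0\le V\le\omega(0)+1\le2$.

Fix $x\in D$ and a direction $u$, and use the dots and the number $\delta$ of Lemma 2.2. Let $J$ be the second derivative of $W(\cdot,\theta)$ at $x$ in the direction $u$, with $\theta$ held fixed at $\theta(x)$.

Apply Lemma 2.2(2) to $\omega(\langle a,g\rangle-\beta)$ and to $\omega(\beta-\langle a,g\rangle)$, with $a,\beta$ held fixed in the same way. The integral of the second function is $W-\langle a,z\rangle+\beta$, whose value at $x$ is $V(x)+t$. We obtain

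$$J\le4\delta,\qquad J-\langle a,\ddot R\rangle\le(t+4)\delta. \tag{3.6}$$

*Comparison of $\ddot V$ with $J$.* Put $Q=\langle\nabla^2H(R)\dot R,\dot R\rangle\ge0$. Lemmas 2.1 and 2.2 and the inequality $r\le n$ give

$$|\dot a|^2\le4n^2Q,\qquad|\ddot a|\le n^2Q+8n^3\delta,$$

$$|z|\le4n,\qquad|\dot z|^2\le\delta,\qquad|\ddot z|\le8n\delta .$$

By the product rule,

$$|\dot\theta|^2+|\ddot\theta|\le Cn^4(Q+\delta). \tag{3.7}$$

Write $\ell(g)=\langle a(x),g-z(x)\rangle-t$. By Lemma 2.2(4), $\mu_x\{\ell>-t/2\}\le e^{-t^2/8}$. Therefore

$$\eta^2:=\int\big(\omega'(\ell)^2+\omega''(\ell)^2\big)\,d\mu_x\le4e^{-t^2/8}.$$

Since $|g|\le4n$ on $B$, at the point $(x,\theta(x))$ we have

$$|\nabla_\theta W|\le Cn\eta,\qquad\|\nabla_\theta^2W\|\le Cn^2\eta,\qquad|\partial_u\nabla_\theta W|\le Cn\eta\sqrt\delta. \tag{3.8}$$

The first two estimates follow by differentiating under the integral. The third is Lemma 2.2(1), applied to $\varphi(g)=\omega'(\ell(g))\langle e,(g,-1)\rangle$ for unit vectors $e\in\mathbb R^{n+1}$.

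The chain rule gives

$$\ddot V-J=2\langle\partial_u\nabla_\theta W,\dot\theta\rangle+\langle\nabla_\theta^2W\,\dot\theta,\dot\theta\rangle+\langle\nabla_\theta W,\ddot\theta\rangle .$$

By (3.7) and (3.8), the right side has absolute value at most $Cn^6\eta(Q+\delta)$. Take $t=C\sqrt{\log n}$ with a sufficiently large absolute constant. Then

$$|\ddot V-J|\le(Q+\delta)/n. \tag{3.9}$$

*The convex functions.* Let $b=\nabla q(R(x))$. If $d(y)\le3\varepsilon$, then $\langle b,y-R(x)\rangle\le q(y)-q(R(x))\le C_0$. Thus $\langle b,\ddot R\rangle\ge-C_0\delta$ by Lemma 2.2(3). Using the convexity of $q$ and $h+q$, together with (3.6), we find

$$\partial_u^2(q\circ R)\ge-C_0\delta\ge J-(4+C_0)\delta, \tag{3.10}$$

$$\partial_u^2\big((h+q)\circ R\big)\ge\langle a+b,\ddot R\rangle\ge J-(t+4+C_0)\delta. \tag{3.11}$$

Moreover,

$$\partial_u^2(H\circ R)=Q+\langle a+2b,\ddot R\rangle\ge Q-(8n+2C_0)\delta .$$

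Combining this with (3.9) gives

$$\partial_u^2\Big(\frac1nH\circ R-V\Big)\ge-J-(9+C_0)\delta. \tag{3.12}$$

Define

$$G_2=q\circ R+\frac1nH\circ R-V+(t+13+2C_0)\Psi,\qquad G_1=G_2+h\circ R .$$

Since $x$ and $u$ were arbitrary, (3.10)–(3.12) show that $G_1$ and $G_2$ are convex on $D$.

By (2.2) and Lemma 2.1(3), we have $0\le q\circ R\le C_0$ and $|h\circ R-p|\le C_0+4r$. Hence, on $D$,

$$|G_2-p/n|\le Ctr^2,\qquad|G_1-(1+1/n)p|\le Ctr^2 .$$

Lemma 1.2 applies to both functions with $A=Ctr$. Since $E(p|_K)=G_1^\sharp-G_2^\sharp$, we conclude that

$$\|E(p|_K)\|\le Ctr\le C\sqrt n\,\log n .\qquad∎$$

**III.** The two theorems also describe the position of the subspace $DCH_K(\mathbb R^n)$ in $DCH(\mathbb R^n)$.

COROLLARY 3.1. *Let $n\ge2$. For every nonempty convex cone $K\subset\mathbb R^n$ there is a projection of $DCH(\mathbb R^n)$ onto $DCH_K(\mathbb R^n)$ of norm at most $C\sqrt n\log n$. For the cone of Theorem 3.1, every such projection has norm at least $\sqrt{n-1}/72-1$.*

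*Proof.* An extension operator $E$ gives the projection $f\mapsto f-E(f|_K)$. Conversely, a projection $U$ gives the well-defined extension operator $f|_K\mapsto f-Uf$, of norm at most $1+\|U\|$. ∎

Definitions 1.1 and 1.2 make sense in a Hilbert space if the sublinear functions are required to be continuous.

COROLLARY 3.2. *The space $\ell_2$ contains a closed convex cone that has no bounded extension operator.*

*Proof.* Let $K_n$ be the cones of Theorem 3.1. Regard $\ell_2$ as the Hilbert sum of the spaces $\mathbb R^n$, $n\ge2$, with coordinate projections $\pi_n$. Put $K=\{x:\pi_nx\in K_n\text{ for all }n\}$. If $E$ is an extension operator for $K$, then $f\mapsto E(f\circ\pi_n)|_{\mathbb R^n}$ is one for $K_n$, of no larger norm. Hence $\|E\|\ge\sqrt{n-1}/72$ for every $n$. ∎

## 4. D.C. AND Q.D. FUNCTIONS ON COMPACT CONVEX SETS

Proposition 4.3 of [8] identifies the d.c. functions on $[0,1]$ that extend to the line. They are the functions with $[f]_{[0,1]}<\infty$, and continuation by constants extends them linearly. In higher dimensions we obtain the following.

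PROPOSITION 4.1. *Every nonempty compact convex set $\Omega\subset\mathbb R^m$ satisfies $\lambda(\Omega)\le C\sqrt m\,\log(m+1)$. For boxes in $\mathbb R^m$,*

$$\frac{\sqrt m}{24}\le\sup_{\Omega\text{ a box}}\lambda(\Omega)\le1+2\sqrt m .$$

*Proof.* The number $\lambda(\Omega)$ is invariant under isometries and dilations. The first assertion therefore follows from Lemma 1.1 and Theorem 3.2. The lower bound for boxes is Theorem 3.1.

Let $P_\Omega$ be the projection onto $\prod[-w_i,w_i]$, and put $c(y)=\sum_i\max(|y_i|-w_i,0)$. For $|v|\le1$, the function $\langle v,P_\Omega\rangle+c$ is a sum of convex functions of one variable. Hence $g\circ P_\Omega+c$ is convex whenever $g$ is convex and $1$-Lipschitz on $\mathbb R^m$. Since $\operatorname{Lip}c\le\sqrt m$, the operator $f\mapsto f\circ P_\Omega$ has constant at most $1+2\sqrt m$. ∎

The lower bound also passes to the Banach space $qC^{(1)}_\Omega$ of [8, Theorem 3.3]. This space consists of the q.d. functions on $\Omega$ with finite norm

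$$\max_\Omega|f|+\sup_{x\in\Omega}\|f'(x,\cdot)\|_{K_x},$$

where $K_x$ is the cone of feasible directions at $x$.

PROPOSITION 4.2. *For every $n\ge2$ there is a compact convex set $\Omega\subset\mathbb R^n$ with the following property. If $\Omega'$ is a compact convex set whose interior contains $\Omega$, then every linear extension operator from $qC^{(1)}_\Omega$ to $qC^{(1)}_{\Omega'}$ has norm at least $\sqrt{n-1}/144$.*

*Proof.* Let $\Omega$ be the intersection of the closed unit ball with the cone $K$ of Theorem 3.1. The directional derivatives of a sublinear function $p$ are sublinear and have norm at most $\|p\|$. Hence restriction maps $\widetilde{DCH}(K)$ into $qC^{(1)}_\Omega$ with norm at most $2$.

If $E$ is a linear extension operator as in the statement, then $f\mapsto(E(f|_\Omega))'(0,\cdot)$ is an extension operator for $K$ of norm at most $2\|E\|$. Theorem 3.1 gives the result. ∎

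*Remark 4.1.* By Proposition 4.1, the order $\sqrt m$ is exact for boxes. Whether $\lambda(K)\le C\sqrt n$ holds for all convex cones in $\mathbb R^n$ is left open.

## REFERENCES

1. S. G. Bobkov, M. Ledoux. *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities.* Geom. Funct. Anal. 10 (2000), 1028–1052.
2. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. *Chasing nested convex bodies nearly optimally.* Proc. ACM–SIAM Symposium on Discrete Algorithms (2020), 1496–1508.
3. P. Hartman. *On functions representable as a difference of convex functions.* Pacific J. Math. 9 (1959), 707–713.
4. J. Lindenstrauss. *On nonlinear projections in Banach spaces.* Michigan Math. J. 11 (1964), 263–287.
5. B. Maurey. *Some deviation inequalities.* Geom. Funct. Anal. 1 (1991), 188–197.
6. A. Prékopa. *On logarithmic concave measures and functions.* Acta Sci. Math. (Szeged) 34 (1973), 335–343.
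7. A. Shapiro. *Directionally nondifferentiable metric projection.* J. Optim. Theory Appl. 81 (1994), 203–204.
8. Truong Xuan Duc Ha. *Banach spaces of d.c. functions and quasidifferentiable functions.* Acta Math. Vietnam. 13 (1988), No. 2.
9. L. Veselý, L. Zajíček. *On extensions of d.c. functions and convex functions.* J. Convex Anal. 17 (2010), 427–440; arXiv:0810.1433.
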